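# Near-Optimal Switching Costs for Learning Markov Games without the Curse of Multiagents

Claude

*Autonomous unpublished manuscript*

## Abstract

A single agent in a fixed tabular environment can be trained with a number of policy deployments that does not grow with the number of states. In Markov games, the known methods with this property explore every joint action, while the methods that avoid this "curse of multiagents" redeploy constantly. This leaves an open problem: how many deployments does it take to avoid the curse? We study it for $\varepsilon$-coarse correlated equilibria of general-sum games with $n$ players, $S$ states and $A$ actions per player. For horizons of at least $\log_2S$, and up to logarithms and powers of the horizon, the answer is $S\min\{n,\varepsilon^{-2}\}$. If the deployed policies must be deterministic and $n\ge\varepsilon^{-2}$, the answer is $SA/\varepsilon^2$. Thus a static game with many players forces the same trade-off between accuracy and switching as adversarial reinforcement learning. Our upper bounds adapt the super-episode method of Shi, Liang and Shroff. For $n\ge\varepsilon^{-2}$, our algorithm also keeps the sample complexity of V-learning. For smaller $n$, we match the lower bound with quasi-polynomially many samples, and come within a factor $(nA)^\alpha$ of it, for any fixed $\alpha>0$, with polynomially many.

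## 1 Introduction

Markov games model reinforcement learning (RL) with several agents. Since $n$ players have $A^n$ joint actions, an algorithm that estimates the whole game needs exponentially many samples. This is the **curse of multiagents**. V-learning and its relatives avoid it when the goal is a coarse correlated equilibrium (CCE) [1–4].

A second resource is the **switching cost**, that is, how often a new policy must be deployed. In static single-agent RL it is small. With horizon $H$ and $T$ episodes, $O(H+\log\log T)$ randomized policies suffice [5], and so do $O(SA\log\log T)$ deterministic ones [6]. (Throughout, $S$ counts the states of all layers.) When the losses are adversarial, Shi, Liang and Shroff [7] give a very different trade-off: $N$ deterministic policies yield regret of order $\sqrt{HSA/N}$ per episode.

Qiao and Wang [8] asked whether self-play can have near-optimal adaptivity and near-optimal sample complexity together. They solved two-player zero-sum games with $O(H+\log\log T)$ batches, at a sample cost proportional to the number of joint actions. They also observed that the algorithms that break the curse are fully adaptive. For general-sum games this leaves an open problem: *how many deployments are needed to learn an equilibrium without the curse of multiagents?*

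Our first aim is to decide whether self-play resembles static or adversarial RL. Each player faces changing losses, which suggests the latter. However, the game is fixed and one learner controls every player, so adversarial lower bounds do not apply.

Our second aim is to find matching algorithms. We use the key idea of [7]: hold one policy for a whole *super-episode*, and estimate losses by an importance-weighted sum over the random visits that occur in it.

### 1.1 Our Contributions

We use $\tilde O$ and $\tilde\Omega$ to hide logarithmic factors.

**First**, we prove that avoiding the curse requires $\tilde\Omega(S\min\{n,\varepsilon^{-2}\})$ deployments, and $A$ times as many if they are deterministic (Theorem 1). For randomized policies, the factor $S$ has no single-agent counterpart. It already appears at horizon $\log_2S$, so it can be exponential in $H$.

**Second**, we give an algorithm that uses $\tilde O(H^4SA/\varepsilon^2)$ episodes and $\tilde O(H^4S/\varepsilon^2)$ randomized deployments (Theorem 2). In the number of deployments, $S$ can be replaced by a known bound $C\le S$ on the total reachability of the states. The same algorithm needs $\tilde O(H^4CA/\varepsilon^2)$ deterministic deployments.

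**Third**, we give an algorithm whose number of deployments is nearly linear in $SHn$ and logarithmic in $1/\varepsilon$ (Theorem 3). It covers the remaining range $n<\varepsilon^{-2}$ for randomized policies.

## 2 Related Work

**Switching costs:** The known lower bounds for static RL, stated for regret minimization, are $\Omega(SA)$ deterministic switches up to $\log\log T$ factors [6, 9] and $\Omega(H/\log_AT+\log\log T)$ batches [5, 8]. We borrow the algorithmic idea of [7] but do not rely on its theorems.

**Markov games:** V-learning uses $\tilde O(H^4SA/\varepsilon^2)$ episodes [1–3], which also bounds its deployments. We know of no earlier curse-free deployment bound that improves on $SA/\varepsilon^2$. Some algorithms update a policy cover rarely [4, 10, 11], but they redeploy inside their no-regret loops. Our first algorithm uses the stages of [3], the certified output policy of [1, 2], and implicit exploration [12]. Our second uses the outer loop of [4]. The quantity $C$ bounds the cumulative reachability of [13].

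**Games without states:** The number of payoff queries needed for correlated equilibria is studied in [14, 15]. Given expected payoffs, the ellipsoid method needs $\mathrm{poly}(n,A)\log(1/\varepsilon)$ rounds [16]. Recent dynamics with constant regret need $\mathrm{poly}(n,\log A)/\varepsilon$ rounds [17, 18]. One part of our lower bound adapts Nemirovski's construction for parallel convex optimization [19]. Our one-state solver combines potential-based regret matching [20], the use of a potential to limit the players' total movement [21], and the reuse of samples within a ball [22].

## 3 Problem Formulation

There are $n\ge2$ players, each with action set $[A]$, where $A\ge2$. The states form disjoint layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$ of total size $S$, followed by a terminal state $s_H$. When the joint action $x\in[A]^n$ is played at $s$, player $i$ incurs the loss $l_i(s,x)\in[0,1]$. The next state is drawn from $P(\cdot|s,x)$ in the next layer. Both $l$ and $P$ are fixed and unknown. A central learner observes the states, joint actions and losses along each episode.

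**Equilibria:** A *joint policy* $\pi$ draws a shared random seed at the start of an episode. It chooses each joint action as a function of the seed and the states visited so far. This class contains Markov policies, their mixtures, and the output policies of [1–4].

Let $V_i(\pi)$ be player $i$'s expected total loss, and define
$$\mathrm{Gap}(\pi)=\max_i\Big[V_i(\pi)-\inf_{\pi_i'}V_i(\pi_i',\pi_{-i})\Big].$$
The deviation $\pi'_i$ may depend on past states and actions, but not on the seed. We call $\pi$ an $\varepsilon$-CCE if $\mathrm{Gap}(\pi)\le\varepsilon$.

**Switching costs:** A *deployment* is a maximal run of episodes that use the same policy. In the *randomized regime*, any joint policy can be deployed, with a fresh seed in each episode, as in [5, 8]. In the *deterministic regime*, only maps from states to joint actions can be deployed, as in [6, 7, 9]. The output can be any joint policy in both regimes.

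An *$(N,T)$-learner* uses at most $N$ deployments and $T$ episodes. It may choose its switching times adaptively.

## 4 A Lower Bound

**Theorem 1.** *There is a universal constant $c>0$ with the following property. Let $\lambda=\ln(nSAT)$, and suppose that*
$$S\ge8,\qquad \log_2S\le H\le S/2,\qquad n\ge\lambda^2/c,\qquad 0<\varepsilon\le c/\lambda^4 .$$
*If an $(N,T)$-learner outputs an $\varepsilon$-CCE with probability at least $2/3$ in every game of these sizes, then*
$$N\ge cS\min\{\varepsilon^{-2},n/\lambda\}\quad\text{in the randomized regime},$$
$$N\ge cSA\min\{\varepsilon^{-2},n/\lambda\}\quad\text{in the deterministic regime}.$$

The proof is in Appendix A. When $T$ is polynomial or quasi-polynomial, $\lambda$ is polylogarithmic. We note two consequences.

**First**, a learner with fewer than $cS$ deployments needs $e^{\Omega(\sqrt n)}/(nSA)$ episodes to reach accuracy $n^{-2}$. Hence the batch complexity of [5, 8] is incompatible with polynomial sample complexity in general-sum games.

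**Second**, with many players, $N$ deterministic deployments cannot guarantee a gap below order $\sqrt{SA/N}$. Up to the dependence on $H$, this is the adversarial trade-off of [7], although the game never changes.

The hard game is a binary tree with a one-state puzzle at each leaf. Every right turn needs a secret joint action, which the learner discovers by solving the preceding leaf. Incentives force every equilibrium to solve the last leaf, so all the leaves must be solved in order. The main difficulty is to keep these incentives from shrinking exponentially with the depth. We do this by giving each layer its own team, and charging each trajectory only to the team at its last left turn.

## 5 The Case when the Number of Players is Large

Suppose we are given numbers $\bar q(s)\le1$ such that no policy visits $s$ with probability above $\bar q(s)$. Let $C=\sum_s\bar q(s)$. The choice $\bar q\equiv1$ needs no knowledge of the game and gives $C=S$.

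**Super-episodes and stages:** The algorithm runs $N$ super-episodes of $\tau$ episodes each, so $T=N\tau$. Let $\iota=\ln(4nSAT/\delta)$. For each state $s$, define
$$m=2\tau\bar q(s)+\iota,\qquad w=\begin{cases}1&\text{(randomized regime)}\\ m&\text{(deterministic regime)}\end{cases},\qquad B=m+Aw\iota .$$
Here $m$ is a high-probability bound on the visits to $s$ in one super-episode, and $w$ bounds how many of them share one draw of the joint action.

The recorded visits to $s$ are grouped into stages of lengths $L_1=\lceil HB\rceil$ and $L_{j+1}=\lceil(1+1/H)L_j\rceil$. A stage of length $L$ uses $\gamma=\sqrt{w\iota/(AL)}$ and $\eta=\sqrt{\iota/(BL)}$.

**Algorithm 1: Super-Episode V-Learning**

*Initialization:* Every $p_i(\cdot|s)$ is uniform, every $U_i(s)$ is $0$ (including at $s_H$), and every state is in its first stage.

For $u=1,\dots,N$:

- *Step 1:* In the randomized regime, deploy the product policy $p$ for $\tau$ episodes. In the deterministic regime, draw one action from $p_i(\cdot|s)$ independently for every $(i,s)$, and deploy the resulting map for $\tau$ episodes.
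- *Step 2:* For each $s$, record its visits in order. Stop once $\lfloor m\rfloor$ have been recorded in this super-episode, or once the stage is full. For a recorded visit $t$ with joint action $x_t$ and next state $s'_t$, let $y_{t,i}=(l_i(s,x_t)+U_i(s'_t))/H$, using the table $U$ from the start of the super-episode. Set
$$\hat Y_{u,i}(s,a)=\sum_{t\text{ recorded at }s\text{ in }u}\frac{y_{t,i}\,\mathbf 1\{x_{t,i}=a\}}{p_i(a|s)+\gamma}.\tag{1}$$
- *Step 3:* Multiply $p_i(a|s)$ by $\exp(-\eta\hat Y_{u,i}(s,a))$ and renormalize.
- *Step 4:* If the stage of $s$ is full, set
$$U_i(s)=\max\Big\{0,\ \frac HL\sum_{t\in\text{stage}}y_{t,i}-5H\sqrt{\iota B/L}\Big\}$$
for every $i$. Then reset $p(\cdot|s)$ to uniform and start the next stage.

**The output policy:** A superscript $u$ marks a quantity at the start of super-episode $u$, and $u(t)$ is the super-episode of visit $t$. The output $\hat\pi$ keeps an index $u$, initially uniform on $[N]$. At state $s$, it picks a uniform visit $t$ from the last stage of $s$ completed before $u$. It then replaces $u$ by $u(t)$ and draws the joint action from $p^{u(t)}(\cdot|s)$. If there is no such stage, it plays a fixed joint action and keeps $u$.

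**Estimating the losses:** Equation (1) is the estimator of [7], applied to each player at each state. It tolerates a shared draw because the episodes that reach $s$ do not depend on the action assigned to $s$. For a recorded visit $t$ to $s$, let
$$g_{t,i}(a)=\frac1H\,\mathbb E\big[l_i(s,a,x_{-i})+U_i^{u(t)}(s')\big],$$
where $x_{-i}\sim p_{-i}^{u(t)}(\cdot|s)$ and $s'\sim P(\cdot|s,a,x_{-i})$.

**Lemma 1.** *With probability at least $1-\delta/2$, every completed stage of every state satisfies, for all $i$ and $a$,*
$$\sum_{t\in\mathrm{stage}}y_{t,i}\le\sum_{t\in\mathrm{stage}}g_{t,i}(a)+5\sqrt{\iota BL}.$$

**Theorem 2.** *With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\mathrm{Gap}(\hat\pi)=O\Big(H^2\iota^2\sqrt{\tfrac CN+\tfrac{SA}T}\Big)\quad\text{in the randomized regime},$$
$$\mathrm{Gap}(\hat\pi)=O\Big(H^2\iota^2\sqrt{\tfrac{CA}N+\tfrac{SA}T}\Big)\quad\text{in the deterministic regime}.$$

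The proofs are in Appendices B and C. Taking $\tau=\lceil SA/C\rceil$ and $\tau=\lceil S/C\rceil$, respectively, gives the bounds in Section 1.1. For $n\ge\varepsilon^{-2}$, both match Theorem 1 up to $H^4$ and logarithms. The dependence on $C$ is also tight, since a hard game with about $C$ states can be padded with unreachable states.

## 6 The Case when the Number of Players is Small

When $n\ll\varepsilon^{-2}$, we let one super-episode support many updates. Consider first a one-state game with random losses in $[0,1]$. Fix an accuracy $\varepsilon_1\in(0,1]$ and $\alpha\in(0,1]$, and set
$$r=2+\ln A,\quad \eta=\frac{\varepsilon_1}{36r^2},\quad \rho=(nA)^{-\alpha},\quad \xi=\frac{\varepsilon_1}{16},\quad K=nA\,(e^8/\xi)^{1/\alpha}.$$
Player $i$ keeps a *slack* $d_i(a)>0$ for each action. Its current strategy is always $p_i(a)\propto d_i(a)^{-r-1}$.

**Algorithm 2: Super-Episodes with Halving**

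*Initialization:* Every $d_i(a)$ is $1$, and a weighted list of product distributions is empty. Let $R$ denote the total weight of the list.

Repeat:

- *Step 1:* Save $d^0=d$ and $p^0=p$. Deploy the product of the distributions $\bar p_i=(1-\frac1n)p_i^0+\frac1{nA}$ for $\tau$ episodes. Observe the joint actions $x_t$ and losses $y_{t,i}$.
- *Step 2:* While $\sum_i\|\sqrt{p_i}-\sqrt{p_i^0}\|_2^2\le\rho$, do the following without new samples. For all $(i,a)$, compute
$$\hat g_i(a)=\min\Big\{1,\frac1\tau\sum_ty_{t,i}\min\{\Lambda(x_t),K\}\Big\},\qquad \Lambda(x)=\frac{\mathbf 1\{x_i=a\}}{\bar p_i(a)}\prod_{j\ne i}\frac{p_j(x_j)}{\bar p_j(x_j)}.$$
Append $p$ to the list with weight $\eta$, and add $\eta(\hat g_i(a)-\langle p_i,\hat g_i\rangle)$ to each $d_i(a)$. If $R\ge2/\varepsilon_1$, output the normalized mixture and stop.
- *Step 3:* Halve the weights appended in this super-episode, and replace $d$ by $(d+d^0)/2$.

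Ordinary no-regret dynamics can cycle, and so can leave the region covered by the data again and again. Step 3 makes each such exit lower a bounded potential.

**Lemma 2.** *Algorithm 2 stops after $O(n(nA)^\alpha\ln A\,\ln(4/\varepsilon_1))$ super-episodes. For a suitable $\tau=\mathrm{poly}(n,A,\ln\frac1\delta)\,(2/\varepsilon_1)^{O(1/\alpha)}$, its output is an $\varepsilon_1$-CCE with probability at least $1-\delta$.*

**Theorem 3.** *For $\alpha,\varepsilon\in(0,1]$, there is a learner in the randomized regime that outputs a Markov $\varepsilon$-CCE with probability at least $1-\delta$, using*
$$N=O\big(SHn(nA)^\alpha\ln A\,\ln(2H/\varepsilon)\big),\qquad T=\mathrm{poly}\big(n,S,A,\ln\tfrac1\delta\big)\,(2H/\varepsilon)^{O(1/\alpha)} .$$

The proofs are in Appendices D and E. For fixed $\alpha$, $T$ is polynomial. For $\alpha=1/\ln(nA)$, $T$ is quasi-polynomial and $N=\tilde O(SHn)$, which matches Theorem 1 for $n\le\varepsilon^{-2}$ up to $H$ and logarithms.

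## 7 Conclusion and Future Work

Under the conditions of Theorem 1, we determined the switching cost of avoiding the curse of multiagents, up to logarithms and powers of $H$. It is $S\min\{n,\varepsilon^{-2}\}$ for randomized policies with a quasi-polynomial sample budget. It is $SA/\varepsilon^2$ for deterministic policies with many players.

The exact dependence on $H$ remains open, as does the deterministic regime with $n\ll\varepsilon^{-2}$. Our lower bound also does not cover output policies that observe other players' actions and punish deviations.

## A Proof of Theorem 1

Symbols introduced in an appendix are local to it. Let $M=2^D$ be the power of two in $(S/8,S/4]$, and let $m=\lceil\log_2(10M(T+1))\rceil$. We use $D$ teams of $m$ *gate players*. The other $n'=n-Dm$ players are *leaf players*. Since $Dm=O(\lambda^2)$, a small enough $c$ ensures
$$n'\ge n/2,\qquad 16(Dm)^2\varepsilon\le1/8.\tag{2}$$

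A *puzzle* is a random triple $(\ell,y,W)$. Here $\ell$ is a one-state game among the leaf players with losses in $[0,1]$, $y$ is a joint action, and $W$ is a set of joint actions. The puzzle is *$k$-hard* in a regime if it has two properties.

- **(P1)** For some fixed $\gamma\ge\varepsilon$, with probability at least $1-1/(100S)$, every $x$ satisfies
$$\frac1{n'}\sum_i\big[\ell_i(x)-\ell_i(y_i,x_{-i})\big]\ge16\gamma\,\mathbf 1\{x\notin W\}-\gamma .$$
- **(P2)** Every $(k,T+1)$-learner for $\ell$ in that regime plays an element of $W$ with probability at most $1/10$.

Theorem 1 follows from the next three lemmas, in which $c'$ is a small universal constant and $c\ll c'$. When $A<1/c'$, the deterministic bound follows from the randomized one.

**Lemma 3.** *If a $k$-hard puzzle exists, then $N\ge kS/16$.*

**Lemma 4.** *In the randomized regime, there is a $k$-hard puzzle with $k=\lfloor c'\min\{\varepsilon^{-2},n/\lambda\}\rfloor$.*

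**Lemma 5.** *In the deterministic regime with $A\ge1/c'$, there is a $k$-hard puzzle with $k=\Omega(A\min\{\varepsilon^{-2},n\})$.*

### A.1 Proof of Lemma 3

**Lower-bound instance:** Layers $0,\dots,D$ contain a complete binary tree whose leaves are numbered $1,\dots,M$ from left to right. Each of the layers $1,\dots,H-1$ also has an idle state. Leaves and idle states lead to the next idle state, or to $s_H$. This uses at most $2M+H\le S$ states, and the rest are unreachable.

Leaf $j$ has an independent copy $(\ell^j,y^j,W_j)$ of the puzzle, and the leaf players incur $\ell^j$ there. An episode *solves* leaf $j$ if it reaches that leaf and the leaf players play an element of $W_j$.

For $j<M$, let $v_j$ be the lowest common ancestor of leaves $j$ and $j+1$. Every internal node is $v_j$ for exactly one $j$. Node $v_j$ has an independent uniform key $\kappa_j\in\{0,1\}^m$, and is operated by the team of its layer. Read action $1$ as bit $1$ and every other action as bit $0$. Suppose the team plays the bits $b$ at $v_j$, and let $|b|$ be the number of ones.

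- If $b=\kappa_j$, the game moves to the right child.
- Otherwise, every member of the team incurs loss $1$. The game moves to the idle state with probability $|b|/(8Dm)$, and to the left child with the remaining probability.

In layer $D$, every gate player incurs loss $1/2$, with one exception. If leaf $j<M$ is solved, then member $i$ of the team operating $v_j$ incurs $\kappa_{j,i}$ instead. All other losses are zero.

**Step-1 (An equilibrium solves the last leaf):** Suppose that the inequality in (P1) holds at every leaf, and let $\pi$ be an $\varepsilon$-CCE. The probability that $\pi$ reaches no leaf is at most $D\cdot\frac1{8D}=1/8$.

Let a leaf player $i$ deviate by playing $y_i^j$ at each leaf $j$. This changes no transition. Averaging the CCE inequalities over the leaf players gives
$$16\gamma\Pr[\text{a leaf is reached but not solved}]-\gamma\le\varepsilon\le\gamma.$$
So this probability is also at most $1/8$.

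Now let a gate player deviate by playing its key bit at every node of its layer. Fix the seed, so that $\pi$ assigns one joint action to each tree node. Let $q_j$ be the probability of solving leaf $j$ when starting from the left child of $v_j$. A deviation by a member of the team at $v_j$ changes neither $q_j$ nor the probability of reaching $v_j$. If $b\ne\kappa_j$, then member $i$'s expected loss from $v_j$ onward is
$$\frac32+\Big(1-\frac{|b|}{8Dm}\Big)q_j\Big(\kappa_{j,i}-\frac12\Big).$$
There are three cases.

- If its bit is already correct, the deviation changes nothing.
- If correcting its bit does not complete the key, its loss falls by exactly $q_j/(16Dm)$.
- If correcting its bit completes the key, its loss falls from at least $1$ to $1/2$.

Leaf $j$ can be reached only if some bit at $v_j$ is wrong. Summing over nodes and gate players, and averaging over the seed, we get
$$Dm\,\varepsilon\ge\frac{\Pr[\text{some leaf }j<M\text{ is solved}]}{16Dm}.$$
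By (2), this probability is at most $1/8$. Therefore $\pi$ solves leaf $M$ with probability at least $5/8$.

Extend the learner by one episode, in which it draws a seed for its output and deploys the resulting deterministic policy. The extended run has at most $T+1$ episodes and at most $N$ switches. It solves leaf $M$ with probability at least $(\frac23-\frac1{100})\frac58>0.4$.

**Step-2 (Keys are not guessed):** Fix $j<M$. Modify the game so that $v_j$ treats every $b$ as wrong and leaf $j$ always gives the gate players loss $1/2$. The modified run is independent of $\kappa_j$, and it tries at most $T+1$ strings at $v_j$. It can be coupled to the real run until $\kappa_j$ is played at $v_j$ or leaf $j$ is solved.

Hence, except with probability $M(T+1)2^{-m}\le0.1$, no key $\kappa_j$ is played at $v_j$ before leaf $j$ is solved. Reaching leaf $j+1$ requires a right turn at $v_j$. So on this event, leaf $j+1$ is first visited after leaf $j$ is first solved, for every $j$.

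**Step-3 (Most leaves are slow):** Call leaf $j$ *fast* if it is solved within the first $k$ deployments that visit it. We claim that this has probability at most $1/10$.

A learner for puzzle $j$ can sample all keys and all other puzzles, and then simulate the extended run. When a simulated deployment first visits leaf $j$, it deploys the conditional law of the leaf players' action given such a visit. This law is a point mass in the deterministic regime. For each visit, it takes one sample from its own game and generates the rest of the episode conditionally on that sample. It reports the gate losses as if the leaf were unsolved. The simulation is exact up to and including the first play in $W_j$, so (P2) proves the claim.

By Markov's inequality, more than $M/2$ leaves are fast with probability at most $0.2$.

**Step-4 (Final step):** Since $0.4>0.1+0.2$, some run solves leaf $M$, satisfies the event of Step-2, and has at least $M/2$ leaves that are not fast. This run solves all the leaves in order. Each leaf that is not fast has at least $k$ switches between its first visit and its first solution, and these time intervals are disjoint. Thus $N\ge kM/2\ge kS/16$. ∎

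### A.2 Proof of Lemma 4

**Step-1 (Construction):** Read action $1$ as $+1$ and every other action as $-1$. Draw $\sigma_1,\dots,\sigma_k$ independently and uniformly from $\{\pm1\}^{n'}$. Define
$$z_j(x)=\frac{\langle\sigma_j,x\rangle}{n'},\qquad\theta=\frac1{6\sqrt{3k}},\qquad\zeta=\frac{\ln(k+1)}\theta,\qquad f(z)=\frac{(e^{\zeta(z+2\theta)}-1)_+}k .$$
Thus $f(z)=0$ for $z\le-2\theta$, and $f(z)\ge1$ for $z\ge-\theta$. Let $F_j=\min\{1,\sum_{j'\le j}f(z_{j'})\}$ and $w_j=F_j-F_{j-1}$. The puzzle is
$$\ell_i(x)=\frac12+\frac{x_i}2\sum_jw_j(x)\sigma_{j,i},\qquad y_i=-\operatorname{sign}\sum_j\sigma_{j,i},\qquad W=\{x:z_j(x)<-\theta\ \text{for all }j\},$$
where $\operatorname{sign}0=1$. Note that $n'\theta^2\ge\lambda/(216c')$ and $\ln(k+1)\le\lambda$.

**Step-2 (Property (P1)):** We first show that $w$ is Lipschitz in $z$. Move $z$ along a segment. At a point where all the $F_j$ and $f(z_j)$ are differentiable, let $J$ be the largest index with $F_J<1$. Then $w_j=f(z_j)$ for $j\le J$, and $F_j$ has derivative zero for $j>J$. Since $f'\le\zeta(f+1/k)$,
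$$\|\dot w\|_1\le2\zeta\sum_{j\le J}\big(f(z_j)+1/k\big)\|\dot z\|_\infty\le4\zeta\|\dot z\|_\infty .$$
Changing one player's action therefore changes $w$ by at most $8\zeta/n'$ in the $\ell_1$ norm.

The second and fourth moments of $\sum_j\sigma_{j,i}$ give $\mathbb E|\sum_j\sigma_{j,i}|\ge\sqrt{k/3}$. By symmetry in $j$, $\mathbb E\,z_j(y)\le-6\theta$. By Hoeffding's inequality over the players, $z_j(y)\le-5\theta$ for all $j$, except with probability $ke^{-n'\theta^2/2}\le1/(100S)$.

Now $w_j(x)>0$ implies $z_j(x)>-2\theta$, and $x\notin W$ implies $\sum_jw_j(x)=1$. Hence
$$\frac1{n'}\sum_i\big[\ell_i(x)-\ell_i(y_i,x_{-i})\big]\ge\frac12\sum_jw_j(x)\big(z_j(x)-z_j(y)\big)-\frac{4\zeta}{n'}\ge\frac{3\theta}2\mathbf 1\{x\notin W\}-\frac{4\zeta}{n'}.$$
Take $\gamma=3\theta/32$. For small $c'$, we have $\gamma\ge\varepsilon$ and $\gamma\ge4\zeta/n'$, which proves (P1).

**Step-3 (Property (P2)):** Consider a modified run that answers the $u$-th deployment using only the terms $j\le u$ in $\ell_i$. The $u$-th deployed distribution is then independent of $\sigma_u$. Draw $T+1$ samples from it in advance. By Hoeffding's inequality, for every $u\le k$ all these samples satisfy $z_u\ge-\theta$, except with total probability $k(T+1)e^{-n'\theta^2/2}\le1/10$.

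Such a sample lies outside $W$ and has $w_j=0$ for all $j>u$. So, on this event, the modified run equals the real run and never plays in $W$. ∎

### A.3 Proof of Lemma 5

**Step-1 (Construction and Property (P1)):** Let $\Delta=32\varepsilon\le1/4$. Draw the $y_i$ independently and uniformly from $[A]$. For every $i$ and $x_{-i}$, draw an independent number $\xi_i(x_{-i})$ with density $\phi(z)=4\sin^2(2\pi z)$ on $[0,1/2]$. The puzzle is
$$\ell_i(x)=\xi_i(x_{-i})+\Delta\,\mathbf 1\{x_i\ne y_i\},\qquad W=\{x:x_i=y_i\text{ for at least }n'/2\text{ players}\}.$$
The term $\xi_i$ cancels when player $i$ deviates, so (P1) always holds with $\gamma=\varepsilon$.

Let $L=\lfloor(200\pi\Delta)^{-2}\rfloor$ and $k=\lfloor c'A\min\{n',L\}\rfloor$. Write $\phi_\Delta$ for $\phi$ shifted by $\Delta$. We have $\|\sqrt\phi-\sqrt{\phi_\Delta}\|_2\le\Delta\|(\sqrt\phi)'\|_2=2\pi\Delta$. Squared Hellinger distance is subadditive over products, so
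$$\mathrm{TV}(\phi^{\otimes L},\phi_\Delta^{\otimes L})\le2\pi\Delta\sqrt L\le1/100.\tag{3}$$

**Step-2 (Simulation with few tests):** The learner plays at most $k$ distinct joint actions $x^1,x^2,\dots$, and repeating one returns the same losses. Give a simulator a tape for every pair $(i,a)$. The tape holds $L$ independent draws, from $\phi$ if $a=y_i$ and from $\phi_\Delta$ otherwise. The simulator may also *test* a pair $(i,a)$ to learn whether $a=y_i$. It never repeats a test.

For a new $x$, it produces $\ell_i(x)$ with the correct law as follows.

- If $x_{-i}$ is new, it reads the next entry of tape $(i,x_i)$. If that tape is exhausted, it tests $(i,x_i)$ and draws the value itself.
- If $x_{-i}=x'_{-i}$ for an earlier $x'$, it tests $(i,x_i)$ and $(i,x'_i)$, and computes $\ell_i(x)$ from $\ell_i(x')$.

The first case causes at most $n'k/L$ tests.

To count the second, join two played joint actions $x,x'$ by an edge if they differ in exactly one coordinate $i$. Label the edge with $(i,x_i)$ and $(i,x_i')$. In a spanning forest of this graph, the path from $x$ to $x'$ must at some point change coordinate $i$ away from $x_i$. So every label occurs on a forest edge, and there are at most $2k$ labels.

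For a fixed $t\le k$, also test every $(i,x^t_i)$. The total number of tests is at most $2k+n'k/L+n'$, and hence at most $Q=\lfloor4c'n'A\rfloor$. If $x^t\in W$, at least $n'/2$ tests are positive.

**Step-3 (Property (P2)):** Let $f_a$ be the joint density of player $i$'s tapes given $y_i=a$. Let $f_0$ be their density when all entries come from $\phi_\Delta$. Declare $i$ *hidden* with probability $\min\{1,f_0/f_{y_i}\}$, and *exposed* otherwise. By (3), each player is exposed with probability at most $1/100$. So more than $n'/4$ players are exposed with probability at most $0.04$.

Fix a set $E$ of at most $n'/4$ players. Let $\Pr_E$ be the law in which the players in $E$ have their real tapes, while every other player has tapes drawn from $f_0$ independently of $y_i$. The real law, restricted to the event that the exposed set is $E$, is dominated by $\Pr_E$.

Under $\Pr_E$, condition on everything except the $y_i$ with $i\notin E$, which remain independent and uniform. If $x^t\in W$, at least $r=\lceil n'/4\rceil$ tests on these players are positive. The positions of the first $r$ such tests determine all answers up to that point, and hence the values of $r$ of the $y_i$. Therefore, for small $c'$,
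$$\Pr\nolimits_E[x^t\in W]\le\binom QrA^{-r}\le(16ec')^r\le e^{-2n'}.$$
Summing over $t$ and $E$, the learner plays in $W$ with probability at most $0.04+k2^{n'}e^{-2n'}$. This is at most $1/10$, because $k\le e^\lambda$ and $n'\ge\lambda^2/(2c)$. ∎

## B Proof of Lemma 1

Fix a state $s$, a player $i$ and a stage number, and drop them from the notation. The policy is fixed during a super-episode. We may therefore reveal that super-episode's randomness layer by layer, across all its episodes. The recorded visits to $s$ are then known before any action at $s$ is drawn.

The *weight* of a draw of the joint action at $s$ is the number of recorded visits that use it. Each weight is known before its draw and is at most $w$. The weights in the stage sum to at most $L$.

**Step-1 (Concentration):** Consider a draw $x$ of weight $\omega$, and let $Y\in[0,\omega]$ be the sum of its values $y_t$. Its visits share the same function $g=g_t$. Given the past,
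$$\mathbb E\big[Y\mathbf 1\{x_i=a\}\big]=p(a)\,\omega\,g(a).$$
Let $X=Y\mathbf 1\{x_i=a\}/(p(a)+\gamma)$ and $z=\gamma Y\mathbf 1\{x_i=a\}/(wp(a))$. Since $Y\le w$, we have $\gamma X/w\le z/(1+z)\le\ln(1+z)$. Hence $\mathbb E\,e^{\gamma X/w}\le e^{\gamma\omega g(a)/w}$.

Markov's inequality for the resulting supermartingale gives, except with probability $e^{-\iota}$,
$$\sum_u\hat Y_u(a)\le\sum_tg_t(a)+\frac{w\iota}\gamma\le\sum_tg_t(a)+\sqrt{BL}\le2L.\tag{4}$$

We also use the following Chernoff bound. If $Z$ is a sum of independent $[0,1]$ variables, then $\mathbb Ee^Z\le e^{2\mathbb EZ}$, so
$$\Pr[Z>2\mathbb EZ+\iota]\le e^{-\iota}.\tag{5}$$
Let $n_u(a)$ count the recorded visits in super-episode $u$ at which player $i$ plays $a$. Applying (5) to $n_u(a)/w$ gives, except with probability $e^{-\iota}$,
$$p^u(a)\hat Y_u(a)\le n_u(a)\le2mp^u(a)+w\iota.\tag{6}$$
There are at most $2nSAT$ events of the forms (4) and (6). All of them hold with probability at least $1-\delta/2$.

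**Step-2 (Bounding the regret):** By (1), $\sum_ty_t=\sum_{u,a}(p^u(a)+\gamma)\hat Y_u(a)$. In particular, $\sum_u\langle p^u,\hat Y_u\rangle\le L$. Together with (4) and (6), this gives
$$\sum_{u,a}p^u(a)\hat Y_u(a)^2\le2mL+2Aw\iota L=2BL .$$
The standard bound for exponential weights with nonnegative losses is
$$\sum_u\langle p^u,\hat Y_u\rangle\le\sum_u\hat Y_u(a)+\frac{\ln A}\eta+\frac\eta2\sum_{u,a'}p^u(a')\hat Y_u(a')^2.$$
Its last two terms total at most $2\sqrt{\iota BL}$. By (4), its first term is at most $\sum_tg_t(a)+\sqrt{BL}$. Also by (4), $\gamma\sum_{u,a'}\hat Y_u(a')\le2\gamma AL\le2\sqrt{BL}$. Adding these bounds proves the lemma. ∎

## C Proof of Theorem 2

Fix a player $i$. For a state $s$ and an index $u$, sums over $t$ run over the last stage of $s$ completed before $u$, and $L$ is the length of that stage.

**Step-1 (Bounding the best response):** We claim that on the event of Lemma 1, any deviation that arrives at $s$ with index $u$ has expected remaining loss at least $U^u(s)$. This holds even if the deviator is told $u$.

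We use backward induction on the layer. The claim is trivial when $U^u(s)=0$. Otherwise, the new index and the other players' actions are independent of the deviator's action. By induction, the remaining loss is at least $\min_a\frac HL\sum_tg_t(a)$. By Lemma 1, this is at least $U^u(s)$.

**Step-2 (Bounding the output's loss):** Let $V^u(s)$ be player $i$'s expected remaining loss under $\hat\pi$ from state $s$ and index $u$. It is determined by the history before super-episode $u$.

Apply the Azuma–Hoeffding inequality to the variables $(l_i(s,x_t)+V^{u(t)}(s_t'))/H\in[0,1]$, grouped by draws as in Appendix B. The squared weights sum to at most $wL\le BL$. So, except with probability $e^{-\iota}$ for each player, state and stage,
$$V^u(s)\le\frac1L\sum_t\big[l_i(s,x_t)+V^{u(t)}(s'_t)\big]+H\sqrt{\iota B/L}.$$
By (5), a given state has more than $m$ visits in a given super-episode with probability at most $e^{-\iota}$. With probability at least $1-\delta$, none of these failures occurs and the event of Lemma 1 holds.

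Let $G^u=(V^u-U^u)_+\le H$. By the definition of $U$, whenever $s$ has a completed stage,
$$G^u(s)\le\frac1L\sum_tG^{u(t)}(s'_t)+6H\sqrt{\iota B/L}.\tag{7}$$

**Step-3 (Summing over episodes):** Let $\Gamma_h$ be the sum, over all $T$ episodes, of $G^u(s)$, where $u$ is the episode's super-episode and $s$ is its state in layer $h$. Then $\Gamma_H=0$. By Step-1, player $i$ gains at most $\Gamma_0/T$ by deviating from $\hat\pi$.

A visit to $s$ goes unrecorded only in a super-episode that completes a stage of $s$. Also, $m+1\le B\le L_j/H$. So at most $L_1+m\le2HB$ visits occur while $s$ has no completed stage. At most $L_{j+1}+m\le(1+2/H)L_j$ visits occur while stage $j$ is the last completed one. Summing (7) gives
$$\Gamma_h\le\Big(1+\frac2H\Big)\Gamma_{h+1}+\sum_{s\in\mathcal S_h}\Big[2H^2B(s)+18H\sum_{j\text{ completed}}\sqrt{\iota B(s)L_j(s)}\Big].$$

Each state completes at most $2H\iota$ stages, and the lengths of all completed stages sum to at most $HT$. Write $\bar B=\sum_sB(s)$. Since $(1+2/H)^H\le e^2$, the Cauchy–Schwarz inequality gives
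$$\Gamma_0=O\big(H^2\bar B+H^2\iota\sqrt{\bar BT}\big).$$
The gap never exceeds $H$, so it is $O(H^2\iota\sqrt{\bar B/T})$. Finally, $\bar B=O(\tau C+SA\iota)$ in the randomized regime, and $\bar B=O(\tau CA\iota+SA\iota^2)$ in the deterministic regime. ∎

## D Proof of Lemma 2

Steps 2 and 3 of Algorithm 2 both preserve the identity
$$d_i(a)=1+\sum_{\text{list entries}}\text{weight}\cdot\big(\hat g_i(a)-\langle p_i,\hat g_i\rangle\big).\tag{8}$$
Moreover, $R\le3/\varepsilon_1$ at all times. Define
$$\psi(d_i)=\ln\sum_ad_i(a)^{-r},\qquad\Phi_i=\psi(d_i)-\ln A-\varepsilon_1R/3 .$$
Initially $\Phi_i=0$. As long as $\Phi_i\le0$, we have $d_i(a)^{-r}\le eA$, and so $d_i(a)\ge1/e$.

**Step-1 (Updates do not raise the potential):** One update multiplies $d_i(a)$ by $1+z_a$, where $|z_a|\le e\eta\le1/(4r)$. Since $p_i\propto d_i^{-r-1}$, we have $\sum_ad_i(a)^{-r}z_a=0$. Taylor's theorem gives
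$$(1+z_a)^{-r}\le1-rz_a+r(r+1)z_a^2\le1-rz_a+12r^2\eta^2 .$$
So $\psi$ grows by at most $12r^2\eta^2=\varepsilon_1\eta/3$. The slacks stay positive and $\Phi_i$ does not increase.

**Step-2 (Halving lowers the potential):** Drop the index $i$, and let
$$J=\tfrac12\psi(d)+\tfrac12\psi(d^0)-\psi\big(\tfrac{d+d^0}2\big).$$
Halving also moves $R$ to its midpoint. By Step-1, $\Phi$ then ends at least $J$ below its value at the start of the super-episode.

Let $v$ and $v^0$ be the unit vectors proportional to $d^{-r/2}$ and $(d^0)^{-r/2}$. The AM–GM inequality gives $e^{-J}\le\langle v,v^0\rangle$, so $J\ge\frac12\|v-v^0\|_2^2$.

The vector $\sqrt p$ is the normalization of $v^{1+1/r}$, whose squared norm is at least $A^{-1/r}\ge1/e$. The map $z\mapsto z^{1+1/r}$ is $\frac32$-Lipschitz on $[0,1]$. Any nonzero vectors $b,b'$ satisfy
$$\Big\|\frac b{\|b\|}-\frac{b'}{\|b'\|}\Big\|^2\le\frac{\|b-b'\|^2}{\|b\|\|b'\|}.$$
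Consequently, $\|\sqrt p-\sqrt{p^0}\|_2^2\le\frac{9e}4\|v-v^0\|_2^2\le13J$.

Every super-episode except the last thus lowers $\sum_i\Phi_i$ by at least $\rho/13$. By (8), $d_i(a)\le4/\varepsilon_1$, so $\Phi_i\ge-r\ln(4/\varepsilon_1)-1$. The number of super-episodes is therefore at most
$$N_1=1+13n\big(1+r\ln(4/\varepsilon_1)\big)/\rho,$$
whatever the samples are.

**Step-3 (The estimates are accurate):** Let $M=nA$. Fix a super-episode, a pair $(i,a)$, and a profile $p$ in the ball $\sum_j\|\sqrt{p_j}-\sqrt{p_j^0}\|_2^2\le\rho$. Let $\nu$ be the law in which $i$ plays $a$ and the others follow $p$. Let $g_i(a)$ be player $i$'s expected loss under $\nu$. Then $\Lambda$ is the density of $\nu$ with respect to the deployed distribution.

Put $\tilde p_j=(1-\frac1n)p_j+\frac1M$. For $0\le z\le\sqrt M$, Taylor's theorem at $z=1$ gives
$$z^{2+2\alpha}\le1+(1+\alpha)(z^2-1)+6M^\alpha(z-1)^2 .$$
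Take $z^2=\tilde p_j(b)/\bar p_j(b)$ and average over $b\sim\bar p_j$, so that the middle term vanishes. We have $p_j\le\tilde p_j/(1-\frac1n)$ and $\|\sqrt{\tilde p_j}-\sqrt{\bar p_j}\|_2\le\|\sqrt{p_j}-\sqrt{p_j^0}\|_2$. Hence
$$\sum_b\frac{p_j(b)^{1+\alpha}}{\bar p_j(b)^\alpha}\le\Big(1-\frac1n\Big)^{-2}\exp\Big(6M^\alpha\big\|\sqrt{p_j}-\sqrt{p^0_j}\big\|_2^2\Big).$$
Multiplying over $j\ne i$ and using $M^\alpha\rho=1$ gives $\mathbb E_\nu\Lambda^\alpha\le e^8M^\alpha$. Truncation at $K$ therefore causes a bias of at most $\nu(\Lambda>K)\le\xi$.

The algorithm chooses $p$ after seeing the samples, so we need a uniform bound. Both $\hat g_i(a)$ and $g_i(a)$ are $nM^n$-Lipschitz in $p$ for the maximum norm. The ball contains a net of mesh $\xi/(nM^n)$ with at most $(2nM^n/\xi)^{M}$ points. Choose
$$\tau=\Big\lceil K^2\xi^{-2}\big(M\ln(2nM^n/\xi)+\ln(2MN_1/\delta)\big)\Big\rceil.$$
By Hoeffding's inequality, with probability at least $1-\delta$ the sampling error is at most $\xi$ for every net point, pair $(i,a)$ and super-episode. On this event, every estimate that the algorithm uses has error at most $4\xi$.

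**Step-4 (Final step):** Since $d_i(a)>0$, identity (8) shows that the estimated gain from deviating to $a$ is less than $1/R$ under the output mixture. The true gain is at most $1/R+8\xi\le\varepsilon_1$. ∎

## E Proof of Theorem 3

Let $\varepsilon_1=\varepsilon/(6H^2)$ and $q=\varepsilon/(6HS)$. Following [4], the learner keeps a set of *known* states, initially $\{s_0\}$. Each known state has a stored policy that reaches it with probability at least $q$.

**Step-1 (One pass):** Set $\hat V_i=0$ at $s_H$ and at every unknown state, and let $\pi$ play a fixed joint action at unknown states. For $h=H-1,\dots,0$, run Algorithm 2 at all known states $s\in\mathcal S_h$ in parallel, with the losses $(l_i(s,x)+\hat V_i(s'))/H$.

One deployment serves a super-episode of all these copies. It picks a known state of layer $h$ uniformly and follows that state's stored policy up to layer $h$. It then plays the distribution requested at the state it has reached, if any. Running it for $\tilde O(S\tau/q)$ episodes gives every copy $\tau$ independent samples with high probability.

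Let $\pi(\cdot|s)$ be the output at $s$. One more deployment of the same kind sets $\hat V_i(s)$ to the empirical mean of $l_i(s,x)+\hat V_i(s')$ under $\pi(\cdot|s)$, with error at most $H\varepsilon_1$. By induction, $\hat V_i(s)\in[0,H-h]$, so the losses given to Algorithm 2 lie in $[0,1]$.

After layer $0$, deploy $\pi$ and estimate all its visit probabilities to within $q$. Every unknown state with estimate at least $2q$ becomes known, with $\pi$ as its stored policy. If there is no such state, output $\pi$. Otherwise, start another pass.

**Step-2 (Bounding the switching costs):** There are at most $S$ passes, each with at most $H(N_1+1)+1$ deployments. This gives the bound on $N$. Divide the failure probability $\delta$ among all the copies and estimates. Lemma 2 and Hoeffding's inequality then give the bound on $T$.

**Step-3 (Bounding the gap):** Consider the last pass, and truncate the game so that it ends on reaching an unknown state. Let $\tilde V_i^\pi$ and $\tilde V_i^\dagger$ be player $i$'s losses in the truncated game under $\pi$ and under a best response. Since $\pi$ is Markov, the best response is given by dynamic programming.

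At each known state, the evaluation error and the one-state equilibrium error are each at most $H\varepsilon_1$. Backward induction gives, for $s\in\mathcal S_h$,
$$\tilde V_i^\pi(s)\le\hat V_i(s)+(H-h)H\varepsilon_1,\qquad\hat V_i(s)\le\tilde V_i^\dagger(s)+2(H-h)H\varepsilon_1 .$$

Losses are nonnegative, so every deviation in the real game incurs at least $\tilde V_i^\dagger(s_0)$. The policy $\pi$ visits an unknown state with probability at most $3Sq$, so $V_i(\pi)\le\tilde V_i^\pi(s_0)+3HSq$. Therefore
$$\mathrm{Gap}(\pi)\le3H^2\varepsilon_1+3HSq=\varepsilon.\qquad∎$$
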